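# Extrapolation with Unconstrained Networks: A Minimum Fisher Information Principle for Distributional Learning under Domain Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional super-resolution adds noise to a low-resolution input, passes it through a network, and trains the network under the energy loss. Existing extrapolation guarantees for such pre-additive noise models require the fitted map to be monotone or invertible, which the networks in use are not. They also give no rule for choosing the noise. We show that one principle resolves both issues: among the models that fit the data, prefer the one whose injected noise has the least Fisher information. We assume that the true link has an unknown left inverse, as upsampling has downsampling. The outcome may be multivariate, the noise law is unknown, and the fitted network may be any measurable map. We characterize the noise laws for which the principle gives exact extrapolation, and prove a nearly sharp stability theorem. For smooth deterministic links, the energy loss with a Fisher information penalty attains the rate $n^{-1/2+\varepsilon}$ outside the training domain, in any fixed dimension and with no bound on network size. For noise tails of order $\exp(-|t|^\alpha)$, it remains consistent up to distance $c(\log n)^{1/\alpha}$. The exponent $1/2$ and the order of this distance are optimal. Under the same assumptions, both $L_2$ regression and unpenalized distributional learning can fail.

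## 1 Introduction

Super-resolution networks for 4D Flow MRI are trained mostly on simulated flows and then applied to clinical scans, so their test inputs often lie outside the training domain. Wen and Jiang (2026) address this with distributional super-resolution (DSR), which builds on the engression method of Shen and Meinshausen (2025). DSR fits the pre-additive noise model $Y=h(X+\epsilon)$ under the energy loss and predicts by averaging over $\epsilon$.

The theory behind this method covers a different estimator from the one in use. Wen and Jiang prove extrapolability and consistency for a scalar outcome, with the loss minimized over monotone single-index functions. Their implementation has a multivariate outcome, an unconstrained U-Net, and a tuned noise variance. Šola, Shen and Bühlmann (2026) note a similar gap for their own method and for engression. The gap is not merely technical. An unconstrained network with learned noise can reproduce the training distribution exactly and be entirely wrong a short distance away (Theorem 4).

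We close the gap by adding one term to the loss, the Fisher information $I(q)$ of the injected noise density $q$. For $q=N(0,\sigma^2I_d)$ this term is $d/\sigma^2$, so the rule is to inject as much noise as the data permit. Structure is assumed of the truth only, and the fitted network need not be injective or even continuous. We prove four results.

1. Exact fits of least Fisher information extrapolate from every open training domain if and only if the true noise density does not repeat a local piece of itself (Theorem 1).
2. The principle is stable. For a deterministic link, training error $\delta$ and excess Fisher information $\delta$ give error $\delta^{1-o(1)}$ at every fixed test input (Theorem 2).
3. The penalized estimator extrapolates at a nearly parametric rate, with no term for the complexity of the network (Theorem 3). When the true noise is injected, this covers the unpenalized multivariate DSR estimator.
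4. The rate, the extrapolation distance and the stability bound are essentially optimal (Theorem 4).

Section 2 reviews earlier work. Section 3 gives the model and the guarantees, Section 4 treats optimality, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Related Works

**Extrapolation with pre-additive noise** was introduced by Shen and Meinshausen (2025). They prove extrapolability for scalar monotone links, finite-sample bounds for quadratic links, and consistency for monotone Lipschitz links. Wen and Jiang (2026) treat single-index links. Šola et al. (2026) treat sums of ridge functions on axis-aligned designs. Von Kügelgen et al. (2025) obtain a multivariate population result from finitely many training shifts, with Gaussian noise and with both the true and fitted maps diffeomorphisms onto their images. Each of these results compares the truth only with competitors that share its structure.

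**Convergence rates for energy-loss networks** are given by Chai, Fan and Gu (2026), Huang, Xu and Zhu (2026), Chen, Guo and Shen (2026), and Tan, Li and Xue (2026). These bounds concern the training domain and depend on the complexity of the network class.

**Transformation models** of the form $D(Y)=X+\eta$ are well studied in econometrics. Horowitz (1996) and Chiappori, Komunjer and Kristensen (2015) construct root-$n$ estimators for scalar outcomes. Matzkin (2008) and Berry and Haile (2018) prove multivariate identification among smooth invertible transformations. Our Condition (C2) is related to their rank conditions on the noise density.

**Fisher information and sufficiency** supply our starting point. The score of a statistic is the conditional expectation of the full score, and under positivity conditions, preservation of Fisher information implies sufficiency (Kagan and Shepp, 2005; Pollard, 2013; Ay et al., 2017). Yamaguchi and Nozawa (2023) give an approximate version. These statements concern the parameter values at which information is preserved, whereas we need conclusions at distant values from closeness in a weak norm. Our rigidity argument is similar in spirit to Korovkin theorems for $L^1$ contractions (Wulbert, 1968). Our treatment of the penalty follows the source-condition argument from inverse problems (Burger and Osher, 2004).

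## 3 Model and Theoretic Results

### 3.1 Multivariate pre-additive noise model

Let $X\in\mathbb R^d$ be the input and $Y\in\mathbb R^m$ the outcome. We assume

$$Y=g(BX+\eta,\zeta),\qquad D\{g(t,\zeta)\}=t\quad\text{for all }t,\zeta. \tag{1}$$

Here $X$, $\eta$ and $\zeta$ are independent. The noise $\eta\in\mathbb R^k$ has a positive density $p=e^{-V}$. The variable $\zeta$ is uniform on $[0,1]$ and generates fine-scale detail. The $k\times d$ matrix $B$ has rank $k$ and is normalized so that $BB^\top=I_k$. The measurable maps $g$ and $D$ are unknown, as are $B$, $k$ and $p$.

The second equation in (1) says that some downsampling map $D$, possibly nonlinear, undoes $g$. We call the link *deterministic* if it does not depend on $\zeta$. A deterministic link with $B=I_d$ gives the DSR model with an injective link. The case $k=m=1$ contains the strictly monotone single-index model.

For every $x\in\mathbb R^d$, let $P_x$ be the law of $g(Bx+\eta,\zeta)$. Then

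$$\frac{dP_{x+v}}{dP_x}(y)=\Lambda_v\{D(y)-Bx\},\qquad \Lambda_v(t)=\frac{p(t-Bv)}{p(t)}. \tag{2}$$

**Definition (Unconstrained fit).** A *fit* is a pair $(h,q)$, where $h:\mathbb R^d\times[0,1]\to\mathbb R^m$ is any Borel map and $q$ is any density on $\mathbb R^d$. Its prediction $Q_x$ is the law of $h(x+\epsilon,\omega)$, where $\epsilon\sim q$ and $\omega$ is an independent uniform variable that $h$ may ignore. Its Fisher information is $I(q)=4\int|\nabla\sqrt q|^2$, with $I(q)=\infty$ if $\sqrt q\notin W^{1,2}$.

### 3.2 Extrapolability of unconstrained fits

Call a fit *exact on $U$* if $Q_x=P_x$ for all $x\in U$.

**Theorem 1 (Distributional extrapolability).** Let $B=I_d$, and let $p$ be positive and continuously differentiable with $I(p)<\infty$. Every fit that is exact on an open ball has $I(q)\ge I(p)$. Moreover, the following are equivalent.

(i) For every open ball $U$, every fit that is exact on $U$ and has $I(q)=I(p)$ is exact on $\mathbb R^d$.

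(ii) There is no $a\neq0$ for which $p(\cdot+a)/p$ is constant on a nonempty open set.

Property (ii) holds whenever $p$ is real analytic or strictly log-concave.

We next allow approximate fits. Fix an integer $r\ge\max\{2,(m+1)/2\}$. Let $\|f\|_{C^r}$ be the largest supremum norm of $f$ and its partial derivatives of order at most $r$. Write $Qf=\int f\,dQ$ and define

$$d_r(Q,P)=\sup_{\|f\|_{C^r}\le1}|Qf-Pf|,\qquad \operatorname{err}(h,q)=\int_{|x|\le3}d_r(Q_x,P_x)\,dx .$$

Thus we choose the origin and units so that the training domain contains the ball of radius 3. We use the following conditions, with constants $\alpha\ge1$ and $A\ge 1$.

**(C1)** $V$ is smooth, each of its derivatives has at most polynomial growth, and
$$V(t)\ge |t|^\alpha/A-A,\qquad |\nabla V(t)|\le A(1+|t|)^{\alpha-1}.$$

**(C2)** For all $t,t'\in\mathbb R^k$,
$$\int_{|x|\le1}|\nabla V(t-Bx)-\nabla V(t'-Bx)|^2dx\ \ge\ \frac{|t-t'|^2}{A(1+|t|+|t'|)^A}.$$

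**(C3)** $D:\mathbb R^m\to\mathbb R^k$ has bounded continuous derivatives of orders $1,\dots,r$. In statements about deterministic links, $g$ is $C^{r+1}$, and it and its derivatives up to that order have at most polynomial growth.

*Remark.* Condition (C2) is a quantitative form of property (ii). It holds if $\nabla^2V(t)\succeq c(1+|t|)^{-C}I_k$. Hence (C1) and (C2) cover nondegenerate Gaussian noise ($\alpha=2$) and $p\propto\exp(-\sqrt{1+|t|^2})$ ($\alpha=1$). Log-concavity is not required. If $p\propto\exp\{-(|t|^2-1)^2\}$, then $\nabla V(t-u)-\nabla V(t'-u)$ is a quadratic polynomial in $u$ with Laplacian $8(k+2)(t-t')$, and (C2) follows from the equivalence of norms on such polynomials. In all these examples the inequality holds on balls of any radius, so the training domain may be arbitrarily small.

**Theorem 2 (Stability of extrapolation).** Assume (C1)–(C3). Let $0<\delta\le1/3$, and let $(h,q)$ be any fit with

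$$\operatorname{err}(h,q)\le\delta,\qquad I(q)\le I(p)+\delta .$$

Put $\ell=\log(1/\delta)$ and $K(x)=C\ell^{C}\exp\{C(1+|x|)\ell^{1-1/\alpha}\}$. For a constant $C$ depending only on the dimensions, $r$ and the bounds in (C1)–(C3), the following hold for every $x\in\mathbb R^d$.

(a) $d_r(Q_x,P_x)\le K(x)\sqrt\delta$.

(b) If the link is deterministic, then $d_{r+1}(Q_x,P_x)\le K(x)\,\delta$.

(c) If the link is deterministic, $B=I_d$ and $q=p$, then the link itself is recovered:
$$E\min\{1,|h(x+\epsilon,\omega)-g(x+\epsilon)|^2\}\le K(x)\,\delta.$$

*Remark.* The theorem cannot be proved by first identifying $(h,q)$. A mixture of distant translates of $p$, together with a network that folds them onto one another, satisfies the hypotheses. We study instead the residual $D\{h(x+\epsilon,\omega)\}-Bx$. Nearly minimal Fisher information forces this residual to be nearly constant in $x$ on the training domain. It also prevents rare events from becoming common when $\epsilon$ is shifted, which carries the constancy to distant inputs. This gives (a), and a second-order cancellation gives (b).

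### 3.3 Finite-sample estimation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1). The energy loss is

$$\mathcal L_n(h,q)=\frac1n\sum_{i=1}^n\Big\{E|Y_i-\tilde Y_i|-\tfrac12E|\tilde Y_i-\tilde Y_i'|\Big\},$$

where the expectations are over independent $\tilde Y_i,\tilde Y_i'\sim Q_{X_i}$. This is the DSR loss averaged over the injected noise, which is the objective when the noise is redrawn at each training step. Its associated divergence is

$$\mathcal E(Q,P)=E|W-Z|-\tfrac12E|W-W'|-\tfrac12E|Z-Z'|,$$

with $W,W'\sim Q$ and $Z,Z'\sim P$ all independent.

Choose any integer $s\ge1$ and set

$$\kappa=\frac{s}{2(s+d)},\qquad \lambda=n^{-\kappa},\qquad A_n=e^{\sqrt{\log n}} .$$

Let $\mathcal F_n$ be any class of fits with $|h|\le A_n$ and $\|\partial^\gamma q\|_{L^1}\le A_n$ for $|\gamma|\le s$. Clipping of the output is the only restriction on the network. The estimator $(\hat h,\hat q)$ is any element of $\mathcal F_n$ that minimizes

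$$\mathcal L_n(h,q)+\lambda I(q) \tag{3}$$

to within $\lambda^2$. We write $\hat Q_x$ for its prediction and add two conditions.

**(C4)** $X$ takes values in a bounded set $\mathcal X$, its law is at least $1/A$ times Lebesgue measure on $[-3,3]^d$, and $\sup_{x\in\mathcal X}\int\exp(|y|^{1/A})P_x(dy)\le A$.

**(C5)** For large $n$, some $(h_n,q_n)\in\mathcal F_n$, with predictions $Q^n_x$, satisfies $E\,\mathcal E(Q^n_X,P_X)\le\lambda^2$ and $I(q_n)\le I(p)+\lambda$.

*Remark.* Condition (C5) asks only that the class be large enough, and the largest admissible class satisfies it. Take $h_n(z,\omega)=g(Bz,\omega)1\{|g(Bz,\omega)|\le A_n\}$. Let $q_n$ be the density of $B^\top\eta+\sqrt n(I_d-B^\top B)Z$, with $Z$ an independent standard Gaussian vector. Then $I(q_n)=I(p)+(d-k)/n$. Since $\mathcal E$ is at most the mean distance under any coupling, (C4) gives $E\,\mathcal E(Q^n_X,P_X)=o(1/n)$. Networks are dense in $L^1$ of any finite Borel measure (Hornik, 1991), so one may also let $h$ range over all clipped ReLU networks, of any size.

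**Theorem 3 (Extrapolation rate).** Assume (C1)–(C5), and put

$$\varepsilon_n(x)=n^{-\kappa+o(1)}\exp\{C|x|(\log n)^{1-1/\alpha}\},$$

where $C$ does not depend on $s$ and the $o(1)$ term does not depend on $x$. With probability tending to one, every estimator defined by (3) satisfies the following, simultaneously for all $x\in\mathbb R^d$.

(a) $d_r(\hat Q_x,P_x)\le\sqrt{\varepsilon_n(x)}$.

(b) If the link is deterministic, then $d_{r+1}(\hat Q_x,P_x)\le\varepsilon_n(x)$. For $|x|\le\log n$, the upsampled prediction also satisfies
$$\Big|\int y\,\hat Q_x(dy)-\int y\,P_x(dy)\Big|\le\varepsilon_n(x).$$

(c) If the link is deterministic, $B=I_d$ and $\hat q=p$, then
$$E_{\epsilon,\omega}\min\{1,|\hat h(x+\epsilon,\omega)-g(x+\epsilon)|^2\}\le\varepsilon_n(x).$$

Since $\kappa\to1/2$ as $s\to\infty$, part (b) gives the rate $n^{-1/2+\varepsilon}$ for any $\varepsilon>0$, uniformly over $|x|=o\{(\log n)^{1/\alpha}\}$. A polynomial rate persists for $|x|\le c(\log n)^{1/\alpha}$.

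Suppose that the link is deterministic, $B=I_d$, and the true noise is injected, as the DSR model assumes. The penalty is then constant, so a $1/n$-minimizer of the unpenalized loss over all clipped networks satisfies (3) for every $s$ at once. Its extrapolation error is therefore $n^{-1/2+o(1)}$.

## 4 Optimality and Comparison with Benchmarks

In the next theorem the design is uniform on $[-3,3]^d$, $B=I_d$, $n$ is large and $\delta$ is small. Within each part, all true models satisfy (C1)–(C4) with common constants.

**Theorem 4 (Optimality).**

(a) *Rate and distance.* Let $p$ be any known density satisfying (C1) and (C2), and let $m=d$. Every estimator has, for some deterministic link, $d_{r+1}$-error at least $cn^{-1/2}$ at $x=0$ with probability at least $c$. Every estimator also has, for some deterministic link, error at least $c$ at a point with $|x|\le C(\log n)^{1/\alpha}$, with probability at least $c$.

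(b) *The factor $K(x)$.* For standard Gaussian noise and $g(t)=t$, some fit satisfying the hypotheses of Theorem 2 has $d_{r+1}(Q_x,P_x)\ge c\delta\exp(|x|\sqrt\ell/4)$ at all $x=Le_1$ with $10\le L\le\sqrt\ell$.

(c) *The square root.* For a link that depends on $\zeta$, some fit satisfying the hypotheses of Theorem 2 has $d_{r+1}(Q_x,P_x)\ge c\sqrt\delta$ at a fixed $x$.

(d) *Unpenalized distributional learning.* For $d=1$ and $g(t)=t$, there are a noise law $p$ and a fit with smooth $q$ that is exact on $[-3,3]$ but predicts a point mass at zero for all $|x|\ge5$.

(e) *$L_2$ regression.* For $d=1$, there are a noise law and two smooth increasing links whose conditional means agree on $[-3,3]$ but not on $\mathbb R$.

Part (e) shows that fitting the mean can fail even when the noise law is known and monotonicity is enforced. Part (d) shows that fitting the whole distribution can fail when the noise is learned without the penalty.

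## 5 Conclusion, limitation and discussion

Extrapolation in pre-additive noise models does not require an invertible or monotone architecture. It is enough that the truth can be downsampled and that the fit injects as much noise as the data allow, measured by Fisher information. A network that fits the data under that much noise cannot discard information about the input, and this determines its predictions outside the training domain.

The results concern near-global minimizers and do not analyze the training algorithm. The dimensions are fixed, and the constants may be large for image patches. The training domain must have interior, so we do not cover extrapolation away from an exact constraint such as mass conservation. For links that depend on $\zeta$ we obtain the rate $n^{-1/4+\varepsilon}$. Theorem 4(c) shows that the stability bound cannot give more, but it does not show that this rate is minimax.

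## Appendix: Technical Proofs

The constants $c,C>0$ may change from line to line. For a fit with $I(q)<\infty$ we have $q\in W^{1,1}$, and we define

$$S=-\frac{\nabla q}{q}(\epsilon),\qquad T=D\circ h,\qquad Y_x=h(x+\epsilon,\omega),\qquad R_x=D(Y_x)-Bx .$$

Then $E|S|^2=I(q)$. For a function $F=F(\epsilon,\omega)$, its *shift* by $v$ is $F^v=F(\epsilon+v,\omega)$. We have

$$Y_x^v=Y_{x+v},\qquad R_x^v=R_{x+v}+Bv,\qquad \nabla_v\,EF^v=E(F^vS)\ \text{ for bounded }F. \tag{4}$$

The last identity holds because $v\mapsto q(\cdot-v)$ is continuously differentiable in $L^1$. It needs no regularity of $F$.

### A Proof of Theorem 1

Let the fit be exact on $U$, with $I(q)<\infty$. For bounded measurable $f$, differentiate $Ef\{D(Y_x)\}=Ef(x+\eta)$ at $x\in U$ using (4). This gives

$$E\{f(x+R_x)S\}=E\{f(x+\eta)\nabla V(\eta)\}.$$

Since $R_x\sim p$, it follows that $E(S\mid R_x)=\nabla V(R_x)$. Hence

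$$I(q)-I(p)=E|S-\nabla V(R_x)|^2\ge0 . \tag{5}$$

*(ii) implies (i).* Suppose $I(q)=I(p)$. By (5) and Fubini's theorem, almost every $(z,\omega)$ satisfies

$$\nabla_x\{q(z-x)\}=q(z-x)\nabla V\{T(z,\omega)-x\}\quad\text{for almost every }x\in U.$$

Call such pairs good. For a good pair, $q(z-x)/p\{T(z,\omega)-x\}$ has zero weak gradient on $U$. So for some $c(z,\omega)\ge0$,

$$q(e)=c(z,\omega)\,p\{e+T(z,\omega)-z\}\quad\text{for almost every }e\in z-U .$$

Take two good pairs whose balls $z-U$ overlap. Either both constants vanish, or both are positive. In the second case (ii) forces the two values of $T-z$ to agree, and then the constants agree too. Any two good pairs are joined by a finite chain of such overlaps, and $q\ne0$. Therefore $T(z,\omega)=z+a$ almost everywhere for a single vector $a$, and $q=p(\cdot+a)$.

It follows that $q(z-x)=p\{T(z,\omega)-x\}$ almost everywhere, for every $x\in\mathbb R^d$. Thus the family $Q_x$ also satisfies (2). It agrees with $P_x$ at one point, and hence at every point.

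*(i) implies (ii).* Suppose that $p(\cdot+a)=cp$ on a nonempty open set $O$, with $a\neq 0$. Replacing $a$ by $-a$ and $O$ by $O+a$ if necessary, assume $c\le1$. Choose open balls $W$ and $U$ with $W-U\subset O$ and $W\cap(W+a)=\emptyset$.

Define a random map $z\mapsto z'$ as follows. Move each point of $W+a$ by $-a$, move each point of $W$ by $a$ with probability $c$, and otherwise leave points fixed. This map preserves $p(\cdot-x)$ exactly when $p(z+a-x)=cp(z-x)$ for all $z\in W$.

Use $\omega$ to generate this randomization and an independent $\zeta$. The fit with $q=p$ and output $g(z',\zeta)$ is exact on $U$. If it were exact on $\mathbb R^d$, applying $D$ would give $p(\cdot+a)=cp$ everywhere. Then $c=1$ and $p$ would be periodic, which is impossible for a density. ∎

### B Proof of Theorem 2

On each Euclidean space, fix a smooth $\chi$ with values in $[0,1]$ that equals one on the unit ball and zero outside the ball of radius 2. Put

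$$\chi_M=\chi(\cdot/M),\qquad u_M=\chi_M\,B^\top\nabla V .$$

Fix a smooth probability density $w$ on $\mathbb R^d$, supported in $\{|x|<3\}$ and positive on $\{|x|\le2\}$. By (C3),

$$|E\phi(R_x)-E\phi(\eta)|\le C\|\phi\|_{C^r}\,d_r(Q_x,P_x)\qquad(|x|\le3). \tag{6}$$

We begin with an approximate version of (5).

**Lemma 1.** For every fit with $I(q)<\infty$ and every $M\ge2$,

$$\int w(x)\,E|S-u_M(R_x)|^2dx\le I(q)-I(p)+CM^C\operatorname{err}(h,q)+Ce^{-M^\alpha/C}.$$

*Proof.* Integrating by parts in $x$ for fixed $(z,\omega)$ gives

$$
\begin{aligned}
\int w(x)E\{S\cdot u_M(R_x)\}dx
&=E_\omega\iint w(x)\,u_M\{T(z,\omega)-Bx\}\cdot\nabla_x\{q(z-x)\}\,dx\,dz\\
&=\int E\psi_x(R_x)\,dx .
\end{aligned}
$$

Here, because $BB^\top=I_k$,

$$\psi_x=-\nabla w(x)\cdot u_M+w(x)\operatorname{div}(\chi_M\nabla V).$$

The functions $\psi_x$ and $|u_M|^2$ have $C^r$ norm at most $CM^C$. By (6), we may replace $R_x$ by $\eta$ in both, at total cost $CM^C\operatorname{err}(h,q)$. Next,

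$$\int E\psi_x(\eta)dx=E\operatorname{div}(\chi_M\nabla V)(\eta)=E(\chi_M|\nabla V|^2)(\eta).$$

Expanding the square, the left side of the lemma therefore equals

$$I(q)-I(p)+E\{(1-\chi_M)^2|\nabla V|^2\}(\eta)$$

up to that cost. The last expectation is at most $Ce^{-M^\alpha/C}$ by (C1). ∎

Now fix the test point $x^*$, and put $N=3+|x^*|$ and $M=C_0\ell^{1/\alpha}$. Choose $C_0$ so large that $\Pr(|\eta|>M/4)$ and the last term of Lemma 1 are at most $C\delta$. If $N>M/2$, then $K(x^*)\ge2/\delta$ for $C$ large, and there is nothing to prove. So assume $N\le M/2$.

Write $a\lesssim b$ if $a\le CM^C\exp(CNM^{\alpha-1})\,b$. Write $O^*(b)$ for a term whose absolute value is $\lesssim b$. We compose such bounds only a bounded number of times, so the final factor is at most $K(x^*)$. By (C1), for $|v|\le N$ the functions $\Lambda_v^{\pm1}$ and their derivatives of any fixed order are $O^*(1)$ on $\{|t|\le4M\}$.

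Put $u=u_{3M}$ and $\rho(t)=\min(1,|t|^2)$. Lemma 1 gives

$$\int_{|x|\le2}E|S-u(R_x)|^2dx\lesssim\delta . \tag{7}$$

By Markov's inequality, we can fix a point $x_0$ with $|x_0|\le1$ such that

$$E|S-u(R_{x_0})|^2\lesssim\delta,\qquad d_r(Q_{x_0},P_{x_0})\le C\delta . \tag{8}$$

**Step 1. Shifts preserve smallness.** We claim that

$$EF^v\lesssim EF+\delta\qquad\text{if }0\le F\lesssim1\text{ and }|v|\le N. \tag{9}$$

By scaling, assume $F\le1$. By (8), $|S|\le L+Z$, where $L=\sup|u|\le CM^{\alpha-1}$ and $EZ^2\lesssim\delta$. By (4),

$$\Big|\frac{d}{d\tau}EF^{\tau v}\Big|\le N\,E\{F^{\tau v}(L+Z)\}\le N\{(L+1)EF^{\tau v}+EZ^2\}.$$

Gronwall's inequality gives $EF^v\le e^{N(L+1)}(EF+N\,EZ^2)$, which is (9).

**Step 2. The residual is nearly constant.** Apply (6) at $x_0$ to $1-\chi_{M/4}$. This gives $\Pr(|R_{x_0}|>M/2)\lesssim\delta$. Shifting by $b-x_0$ and using (4) and (9), we obtain

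$$\Pr(|R_b|>M)\lesssim\delta\qquad(|b|\le1). \tag{10}$$

Fix $|b|\le1$. By (7) and the triangle inequality,

$$\int_{|x|\le1}E|u(R_{x+b})-u(R_x)|^2dx\lesssim\delta.$$

For each $x$, shift the integrand by $-x$ and apply (9). This yields

$$E\int_{|x|\le1}|u(R_b-Bx)-u(R_0-Bx)|^2dx\lesssim\delta .$$

When $|R_0|\le M$ and $|R_b|\le M$, the cutoff in $u$ equals one, and (C2) shows that $|R_b-R_0|^2$ is $\lesssim$ the inner integral. Together with (10), this gives $E\rho(R_b-R_0)\lesssim\delta$.

A further shift gives $E\rho(R_{a+b}-R_a)\lesssim\delta$ for every $|a|\le N$. Each of these bounds uses a single shift from the origin, so the constants do not accumulate along a path. Join $0$ to $a$ by $\lceil N\rceil$ equal steps and use the subadditivity of $\sqrt\rho$. This proves the first bound in

$$E\rho(R_a-R_0)\lesssim\delta,\qquad E|S-u(R_a)|^2\lesssim\delta\qquad(|a|\le N). \tag{11}$$

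The second follows from the first and (8), because $|u(t)-u(t')|^2\lesssim\rho(t-t')$.

**Step 3. Change of measure.** We claim that, for $|F|\lesssim1$ and $|a|,|v|\le N$,

$$EF^v=E\{F\cdot(\chi_M\Lambda_v)(R_a)\}+O^*\big(\sqrt{\delta\,EF^2}+\delta\big). \tag{12}$$

The function $\chi_M\Lambda_v$ has $C^1$ norm $\lesssim1$. By (11) and the Cauchy–Schwarz inequality, it therefore suffices to take $a=0$. For $\tau\in[0,1]$ put

$$W_\tau=F\cdot\Big(\frac{\chi_M\Lambda_v}{\Lambda_{\tau v}}\Big)(R_0),\qquad \Psi(\tau)=E\,W_\tau^{\tau v}.$$

Then $\Psi(0)$ is the main term in (12). By (9) and (10), $\Psi(1)=EF^v+O^*(\delta)$. Also,

$$\partial_\tau W_\tau=-W_\tau\;v\cdot B^\top\nabla V(R_0-\tau Bv).$$

Hence (4) gives

$$\Psi'(\tau)=E\big[W_\tau^{\tau v}\;v\cdot\{S-B^\top\nabla V(R_{\tau v})\}\big].$$

Where $W_\tau^{\tau v}\ne0$, we have $|R_{\tau v}|\le2M+N\le3M$, so $B^\top\nabla V(R_{\tau v})=u(R_{\tau v})$. By (9), $E(W_\tau^{\tau v})^2\lesssim EF^2+\delta$. The Cauchy–Schwarz inequality and (11) now give $|\Psi'(\tau)|\lesssim\sqrt{\delta(EF^2+\delta)}$, which proves (12).

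**Step 4. Proof of (a).** Let $\|f\|_{C^r}\lesssim1$, put $v=x^*-x_0$, and define

$$\tilde f(y)=f(y)\,(\chi_M\Lambda_v)\{D(y)-Bx_0\}.$$

Apply (12) with $F=f(Y_{x_0})$ and $a=x_0$. Its left side is $Q_{x^*}f$ and its main term is $Q_{x_0}\tilde f$. Since $\|\tilde f\|_{C^r}\lesssim1$, (8) gives $Q_{x_0}\tilde f=P_{x_0}\tilde f+O^*(\delta)$. By (2),

$$|P_{x_0}\tilde f-P_{x^*}f|\lesssim\Pr(|\eta+Bv|>M)\lesssim\delta.$$

Therefore

$$|Q_{x^*}f-P_{x^*}f|\lesssim\sqrt{\delta\,Q_{x_0}(f^2)}+\delta, \tag{13}$$

and (a) follows.

**Step 5. Second-order cancellation.** We show that

$$|E\phi(R_{x^*})-E\phi(\eta)|\lesssim\delta\qquad\text{if }\|\phi\|_{C^{r+1}}\lesssim1. \tag{14}$$

Fix $|b|\le1$. Put $\Xi=(R_b-R_0)1\{|R_b-R_0|\le1\}$, and for a vector field $G$ on $\mathbb R^k$ define

$$\mathcal J(G)=E\{\chi_M(R_0)\,G(R_0)\cdot\Xi\}.$$

Let $\|\psi\|_{C^2}\lesssim1$ and $F=\psi(R_b)-\psi(R_0)$. By Taylor's theorem, both $F^2$ and $|F-\nabla\psi(R_0)\cdot\Xi|$ are $\lesssim\rho(R_b-R_0)$. So (11) and (12) give

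$$E\psi(R_{x+b}+Bx)-E\psi(R_x+Bx)=\mathcal J(\Lambda_x\nabla\psi)+O^*(\delta)\qquad(|x|\le N). \tag{15}$$

We use (15) first at training points, to bound $\mathcal J$, and then at distant points.

Let $G$ have $C^r$ norm $\lesssim1$ on $\{|t|\le4M\}$. Put $H=\nabla^2V$ and

$$\Gamma(t)=\int\chi(x)H(t-Bx)^2dx.$$

Letting $t'\to t$ in (C2) shows that $\Gamma(t)\succeq c(1+|t|)^{-A}I_k$. Define

$$\theta_x(t)=\operatorname{div}_x\{\chi(x)B^\top H(t-Bx)\Gamma(t)^{-1}G(t)\},\qquad \psi_x=\chi_{2M}\,\theta_x/\Lambda_x .$$

Then $\psi_x=0$ for $|x|\ge2$ and $\|\psi_x\|_{C^r}\lesssim1$. For $|t|\le2M$,

$$\Lambda_x(t)\nabla\psi_x(t)=\{\nabla V(t-Bx)-\nabla V(t)\}\theta_x(t)+\nabla\theta_x(t).$$

Since $\int\theta_x(t)dx=0$ for every $t$, an integration by parts in $x$ gives, for $|t|\le2M$,

$$
\begin{aligned}
\int\Lambda_x(t)\nabla\psi_x(t)\,dx&=\int\nabla V(t-Bx)\,\theta_x(t)\,dx\\
&=\int\chi(x)H(t-Bx)BB^\top H(t-Bx)\,dx\;\Gamma(t)^{-1}G(t)=G(t).
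\end{aligned}
$$

Take $\psi=\psi_x$ in (15) and integrate over $|x|\le2$. Both $x$ and $x+b$ lie in the training ball. By (6), each term on the left integrates to $\int E\psi_x(\eta+Bx)dx+O^*(\delta)$. These main terms cancel, and we conclude that

$$|\mathcal J(G)|\lesssim\delta .$$

Now let $|x|\le N$ be arbitrary. Apply (15) with $\psi=\phi(\cdot-Bx)$, and apply the last bound with $G=\Lambda_x\nabla\psi$. This gives $|E\phi(R_{x+b})-E\phi(R_x)|\lesssim\delta$. Summing over $\lceil N\rceil$ equal steps from $x_0$ to $x^*$, and using (6) and (8) at $x_0$, proves (14).

**Step 6. Proof of (b).** Let $\|f\|_{C^{r+1}}\le1$. Put $\phi=\chi_M\cdot(f\circ g)$ and $f_1=f-\phi\circ D$. By (C3), $\|\phi\|_{C^{r+1}}\lesssim1$ and $\|f_1\|_{C^r}\lesssim1$. Applying (14) to $\phi(\cdot+Bx^*)$ gives

$$|(Q_{x^*}-P_{x^*})(\phi\circ D)|\lesssim\delta.$$

Under $P_{x_0}$ we have $y=g\{D(y)\}$, so $f_1(y)=0$ unless $|D(y)|>M$. Hence $P_{x_0}(f_1^2)\lesssim\delta$, and $Q_{x_0}(f_1^2)\lesssim\delta$ by (8). Then (13) gives $|(Q_{x^*}-P_{x^*})f_1|\lesssim\delta$. Adding the two bounds proves (b).

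**Step 7. Proof of (c).** Here $S=\nabla V(\epsilon)$, so $E|S-u(\epsilon)|^2\lesssim\delta$. By (7),

$$\int_{|x|\le1}E|u(\epsilon)-u(R_x)|^2dx\lesssim\delta.$$

Shift by $-x$ and use (C2) as in Step 2, with $\epsilon$ in place of $R_b$. This gives $E\rho(R_0-\epsilon)\lesssim\delta$, and then $E\rho(R_{x_0}-\epsilon)\lesssim\delta$ by (11).

The function $\chi_{2M}\{D(y)\}\,[1-\exp\{-|y-g(D(y))|^2\}]$ has $C^r$ norm $\lesssim1$ and vanishes $P_{x_0}$-almost surely. So (8) and (10) give $E\rho\{Y_{x_0}-g(x_0+R_{x_0})\}\lesssim\delta$. The Lipschitz constant of $g$ on $\{|t|\le2M\}$ is $\lesssim1$. Combining these facts with (10),

$$E\rho\{Y_{x_0}-g(x_0+\epsilon)\}\lesssim\delta.$$

Shifting by $x^*-x_0$ and applying (9) proves (c). ∎

### C Proof of Theorem 3

**Step 1. Reduction to least squares.** We use the Fourier form of the energy distance (Székely and Rizzo, 2013). Let $\mathbb H=L^2(\mathbb R^m;\mathbb C)$, viewed as a real Hilbert space, and put

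$$\varphi(y)(\nu)=c_m(e^{i\nu\cdot y}-1)|\nu|^{-(m+1)/2},$$

with $c_m$ chosen so that $\|\varphi(y)-\varphi(y')\|^2=|y-y'|$. Then $\mathcal E(Q,P)=\|Q\varphi-P\varphi\|^2$. Writing $\mu(x)=Q_x\varphi$, we also have

$$\mathcal L_n(h,q)=\frac1n\sum_i\|\varphi(Y_i)-\mu(X_i)\|^2 .$$

Let $\hat\mu$, $\mu_n$ and $\mu_0$ correspond to the estimator, the fit in (C5) and the truth.

By Parseval's identity and the Cauchy–Schwarz inequality, every compactly supported $f\in C^r$ satisfies

$$|Qf-Pf|\le C\|f\|_{W^{r,2}}\,\mathcal E(Q,P)^{1/2},$$

because $r\ge(m+1)/2$. For $\|f\|_{C^r}\le1$ and $L\ge 1$,

$$|(Q-P)f|\le|(Q-P)(f\chi_L)|+|(Q-P)\chi_L|+2P(1-\chi_L).$$

Taking $L=(\log n)^A$ and using (C4), we obtain

$$\operatorname{err}(\hat h,\hat q)\le C(\log n)^C\|\hat\mu-\mu_0\|_{L^2([-3,3]^d)}+C/n . \tag{16}$$

**Step 2. The noise controls the complexity.** For every fit in $\mathcal F_n$,

$$\mu(x)=\int E_\omega\varphi\{h(z,\omega)\}\,q(z-x)\,dz .$$

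Whatever $h$ is, the derivatives of $\mu$ of order at most $s$ therefore have norm at most $A_n^{3/2}$.

Let $J=\lceil n^{1/(s+d)}\rceil$. Cover $\mathcal X$ by the cubes of the grid $J^{-1}\mathbb Z^d$, and let $\mathcal P$ be the space of piecewise polynomials of degree less than $s$ on these cubes. Then $\dim\mathcal P\le CJ^d\le Cn\lambda^2$ and $J^{-s}\le\lambda^2$. Put $\Delta=\hat\mu-\mu_n$. By Taylor's theorem, some $\Pi\in\mathcal P\otimes\mathbb H$ satisfies

$$\sup_x\|\Delta(x)-\Pi(x)\|\le CA_n^{3/2}\lambda^2, \tag{17}$$

where the supremum is over the union of the cubes.

Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ denote the empirical norm and inner product. Given the design, the variables $\xi_i=\varphi(Y_i)-\mu_0(X_i)$ are independent and centered, with bounded second moments. Their empirical projection $\bar\xi$ onto $\mathcal P\otimes\mathbb H$ therefore satisfies $E\|\bar\xi\|_n^2\le C\dim\mathcal P/n\le C\lambda^2$. By Markov's inequality and (C5), with probability tending to one,

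$$\|\xi\|_n\le\log n,\qquad\|\bar\xi\|_n\le\lambda\log n,\qquad\|\mu_n-\mu_0\|_n\le\lambda\log n . \tag{18}$$

We also use the matrix Chernoff bound (Tropp, 2012). If $W_i$ are independent positive semidefinite $j\times j$ matrices with $\|W_i\|\le L$ and $\sum EW_i\succeq aI_j$, then $\sum W_i\succeq (a/2)I_j$ with probability at least $1-je^{-a/(8L)}$.

On each grid cube in $[-3,3]^d$, apply this to the empirical Gram matrix of a Lebesgue-orthonormal polynomial basis, with $L=CJ^d$ and $a=n/A$. Since $n/J^d$ grows polynomially, a union bound shows that, with probability tending to one,

$$\|\Pi'\|_{L^2([-3,3]^d)}\le C\|\Pi'\|_n\quad\text{for all }\Pi'\in\mathcal P\otimes\mathbb H . \tag{19}$$

The events (18) and (19) do not involve the estimator, and we work on their intersection.

**Step 3. The basic inequality.** Write $a\preceq b$ for $a\le CA_n^Cb$. Comparing the estimator with $(h_n,q_n)$ in (3) gives

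$$\|\Delta\|_n^2+\lambda\{I(\hat q)-I(p)\}\le2\langle\xi+\mu_0-\mu_n,\Delta\rangle_n+2\lambda^2 .$$

We have $\langle\xi,\Delta\rangle_n=\langle\bar\xi,\Pi\rangle_n+\langle\xi,\Delta-\Pi\rangle_n$. Hence (17) and (18) imply

$$\|\Delta\|_n^2+\lambda\{I(\hat q)-I(p)\}\preceq\lambda\|\Delta\|_n+\lambda^2 . \tag{20}$$

By (16), (17), (19), (C4) and (C5),

$$\operatorname{err}(\hat h,\hat q)\preceq\|\Delta\|_n+\lambda .$$

The left side of Lemma 1 is nonnegative. With $M=C(\log n)^{1/\alpha}$, that lemma therefore gives

$$I(p)-I(\hat q)\preceq\|\Delta\|_n+\lambda .$$

Substituting in (20) yields $\|\Delta\|_n^2\preceq\lambda\|\Delta\|_n+\lambda^2$, so $\|\Delta\|_n\preceq\lambda$. It follows that $\operatorname{err}(\hat h,\hat q)\preceq\lambda$ and, by (20) again, that $I(\hat q)-I(p)\preceq\lambda$.

Thus Theorem 2 applies with $\delta=CA_n^C\lambda=n^{-\kappa+o(1)}$ and $\ell\le\log n$. This proves (a), (c) and the first claim of (b).

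For the mean, use the test functions $y_j\chi_{A_n}(y)$, whose $C^{r+1}$ norms are at most $CA_n=n^{o(1)}$. They equal $y_j$ almost surely under $\hat Q_x$. For $|x|\le\log n$, (C1) and the polynomial growth of $g$ give $\int_{|y|>A_n}|y|P_x(dy)\le1/n$ for large $n$. This completes (b). ∎

### D Proof of Theorem 4

Let $\sigma$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. The links $g_a(t)=t+\sigma(t_1-a)e_1$ satisfy (C3) and (C4) uniformly in $a$.

(a) Compare the links $t$ and $t+n^{-1/2}e_1$. The squared Hellinger distance per observation is at most $I(p)/(4n)$, so the total variation distance between the two sample laws stays bounded away from one. The test function $c\arctan y_1$ separates the two laws at $x=0$ by $cn^{-1/2}$. Le Cam's two-point argument gives the first claim.

Next compare $t$ with $g_a$, where $a=C(\log n)^{1/\alpha}$. For $C$ large, (C1) shows that samples built from the same $(X_i,\eta_i)$ coincide with probability tending to one. At $x=2ae_1$, the means of $\arctan(y_1-2a)$ differ by

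$$E\{\arctan(\eta_1+1)-\arctan\eta_1\}+o(1),$$

which is bounded away from zero. The same argument gives the second claim.

(b) Use the fit $(g_a,p)$ with $a=3+b$ and $b=\sqrt{2\log(C/\delta)}$. For $C$ large, its training error is at most $\delta$. The function $\arctan(y_1-a)$ is increasing in $y_1$, and $g_a$ never decreases $y_1$. So at $x=Le_1$ with $10\le L\le b$,

$$d_{r+1}(Q_x,P_x)\ge c\Pr(a+1\le L+\eta_1\le a+2)\ge ce^{-(b+5-L)^2/2}\ge c\delta e^{bL/4}.$$

The claim follows because $b\ge\sqrt\ell$.

(c) Let $d=1$, let $p$ be standard Gaussian, and let $Y=(X+\eta,\varsigma)$, where $\varsigma$ is an independent fair sign. Take a smooth $\beta\ne0$ supported in $[-1,1]$ with $\int\beta p=0$. Put

$$p_\pm=p\,(1\pm c\sqrt\delta\,\beta),\qquad q=\tfrac12p_+(\cdot-a)+\tfrac12p_-(\cdot+a).$$

Fisher information is convex, and the terms of order $\sqrt\delta$ cancel in $I(p_+)+I(p_-)$. Hence $I(q)\le I(p)+\delta$ for small $c$.

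On input $z$, let the network output $(t,\varsigma)$ with $t=z-a\operatorname{sign}z$. Let $\varsigma=\operatorname{sign}z$ if $t>4$, and let $\varsigma$ be a fair sign otherwise. As $a\to\infty$, $Q_x$ converges in total variation, uniformly for $|x|\le5$, to the law with density

$$\tfrac12\,p(t-x)\{1+c\sqrt\delta\,\varsigma\,\beta(t-x)1(t>4)\}.$$

For $|x|\le3$ this is $P_x$. At $x=5$, its mean of $\beta(y_1-5)\sin(\pi y_2/2)$ is $c\sqrt\delta\int\beta^2p$, whereas the true mean is zero. Taking $a$ large proves the claim.

(d) Let $q$ be a smooth density supported in $[-1/2,1/2]$, and let $p$ be its convolution with the standard Gaussian density. Up to a constant,

$$V(t)=t^2/2-\log\int e^{tv-v^2/2}q(v)dv.$$

The derivatives of the logarithm are cumulants of laws on $[-1/2,1/2]$. So they are bounded, $V''\ge3/4$, and (C1) and (C2) hold. With $\Phi$ the Gaussian distribution function, the fit with noise $q$ and $h(z,\omega)=\{z+\Phi^{-1}(\omega)\}1(|z|\le4)$ has the stated properties.

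(e) Choose a smooth even $V$ with $V''>0$ such that $p(t)\propto|t|e^{-|t|}$ for $|t|\ge2$. Then $V''(t)=t^{-2}$ in the tails, so (C1) and (C2) hold with $\alpha=1$. Choose a smooth $f\ne0$ supported in $[5,6]$ with $|f'|\le1/2$ and

$$\int f(z)e^{-z}dz=\int f(z)ze^{-z}dz=0.$$

The conditional means under the links $t$ and $t+f(t)$ differ by $\int f(z)p(z-x)dz$, which is zero for $|x|\le3$. This difference is not identically zero, because the Fourier transform of $f$ is a nonzero entire function and that of $p$ does not vanish near the origin. ∎
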